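\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\vy}{\boldsymbol y}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\eig}{eig}
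\DeclareMathOperator{\MI}{MI}

\title{On the optimal testing of multiple hypotheses in sliced inverse regression with elliptical predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider testing which of $p$ predictors belong to the Markov blanket of a response when the predictors are elliptical and the scatter matrix, the radial law and the link are all unknown. We propose a Multiple Testing procedure using Iterated sliced inverse regression (MTI). Its false discovery rate is at most the designated level for every $n$ and $p$, with no condition on moments, sparsity or dependence. We then study the cost of this guarantee in multi-index models with normal scale mixture predictors and $p/n\to\kappa\in(0,1)$. The information about a coordinate is governed by a matrix equation $e=(1-\kappa)J(e/\kappa)$. MTI approaches its smallest solution in polynomial time. No test, even one that knows the link and the radial law, can guarantee more than its largest solution. The two coincide for log-concave links, and for all regular links when $\kappa$ is near $0$ or $1$, so that model-free finite-sample validity then has no asymptotic cost. In the normal linear model with non-normal predictors, the new test is strictly more powerful than the $t$-test.
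\end{abstract}

\section{Introduction}

A regression of a response $y$ on a predictor $x\in\R^p$ can often be reduced to a few linear combinations, in the sense that $y\indep x\mid B^Tx$ for a $p\times d$ matrix $B$. The predictor $x_j$ lies outside the Markov blanket of $y$ when
\begin{equation}\label{eq:H}
\cH_j:\quad y\indep x_j\mid x_{-j},
\end{equation}
which is the case if the $j$-th row of $B$ vanishes \cite{cook04}. Sliced inverse regression (SIR, \cite{li}) estimates the span of $B$ for elliptical $x$, and it requires a model neither for the link nor for the radial law.

Zhao and Xing \cite{zx} asked whether the hypotheses (\ref{eq:H}) can be tested simultaneously with the same freedom, when $p$ diverges and the signals are weak. Their angular balanced statistic is the inner product of the SIR coefficients from two halves of the sample. They control the false discovery rate (FDR) asymptotically, under weak dependence and a growth condition that implies $p=o(n^{1/3})$. A related procedure, with a screening step for large $p$, is studied in \cite{hgz}. Two questions remain.

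The first concerns validity. Marginal symmetry of the null statistics does not by itself control the FDR \cite{zhangx}. Neither does the Benjamini--Hochberg (BH) method \cite{bh} applied to correlated two-sided tests \cite{dob}. Model-free guarantees in finite samples are available when the law of $x$ is known \cite{candes}, or when it lies in a family, such as the normal one, where one can condition on a sufficient statistic \cite{hj,fl}. An unknown radial law takes this device away. Exact tests for linear models with many covariates \cite{lb,guan} assume exchangeable errors and need $n>2p$ or more, whereas the regressions among elliptical predictors are heteroscedastic.

The second concerns power. For fixed $p$ there is a semiparametric efficiency theory \cite{mazhu}. When $p$ is proportional to $n$, SIR is inconsistent \cite{lzl} and that theory does not apply. For normal predictors and $d=1$, asymptotically valid tests with an unknown link are given in \cite{bellec,sui}, without a bound on the attainable power. The best convex loss for a known link is found in \cite{bean,tpt}. Bayes risks for a known link are established for isotropic normal designs in \cite{barbier}; see \cite{zjvm} for orthogonally invariant designs.

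We address both questions with one procedure. It controls the FDR in finite samples for every centered elliptical design and every conditional law of the response (Theorem \ref{thm:valid}). It learns the link and the radii from the data, and its power is that of a normal means problem with an explicit information matrix $e_-$ (Theorems \ref{thm:power} and \ref{thm:fdrpower}). Conversely, a procedure that knows the link and the radii, but not the scatter matrix, cannot guarantee more than an explicit information $e_+$ (Theorem \ref{thm:bound}). In the cases covered by Proposition \ref{prop:J} we have $e_-=e_+$, and the proposed tests are asymptotically maximin among all tests.

Several ingredients are borrowed. The iteration is a form of orthogonal approximate message passing \cite{maping}, analyzed by the conditioning method of \cite{bolt}. The variance estimator approximates that of \cite{hrk,cjn}, and a confidence bound enters the $p$-value as in \cite{bb}. The calibration of the FDR follows \cite{fl}, with the randomized pruning of \cite{jc,xr}. The converse uses the triangular group as in \cite{gks}, a small side channel as in \cite{mont,barbier}, and the projection argument of \cite{df}.

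Section \ref{sec:bound} gives the information bound. Section \ref{sec:mti} constructs the procedure and states its properties. Section \ref{sec:ex} treats two examples, and Section \ref{sec:con} concludes. The proofs are in the appendix.

\subsection*{Notation}
The data are $n$ independent copies of $(x,y)$, collected in $X\in\R^{n\times p}$ and $\vy$. The matrix $X_{-\cB}$ omits the columns in $\cB$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\preceq$ for the Loewner order, and $\MI$ for mutual information. The survival function of $\chi^2_d$ is $\bar\chi_d$, and $\chi^2_d(c)$ is a noncentral chi-square variable. The constants $c,C$ may change from line to line.

\section{Information Bound for Coordinate Hypotheses}\label{sec:bound}

Statements about power refer to the model
\begin{equation}\label{eq:model}
x=r\,\Sigma^{1/2}g,\qquad y\mid x\sim f(\,\cdot\mid B^Tx),\qquad B^T\Sigma B=I_d .
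\end{equation}
Here $g\sim N(0,I_p)$, the radius $r>0$ is independent of $g$ with law $\nu$, and $f$ is a density with respect to a $\sigma$-finite measure. This covers normal, Student and Laplace predictors. The objects $d,f,\nu$ are fixed, $(\Sigma,B)$ vary with $n$, and $p=\kappa n+O(\sqrt n)$ with $\kappa\in(0,1)$. Put $z=B^Tx/r\sim N(0,I_d)$ and $w=(y,r)$.

\begin{assumption}\label{a:reg}
For each $y$ the function $f(y\mid\cdot)^{1/2}$ is locally Lipschitz, and the score $S=\nabla_z\log f(y\mid rz)$ satisfies $\E|S|^4<\infty$. We write $\cI=\E SS^T$.
\end{assumption}

\begin{assumption}\label{a:cov}
The matrix $\Lambda=\var\{\E(z\mid w)\}$ is nonsingular.
\end{assumption}

Assumption \ref{a:cov} is implied by the coverage condition of SIR, which is also imposed in \cite{zx}. With $\Omega=\Sigma^{-1}$, define the signal of the $j$-th predictor and the correlations
\[
h_j=\sqrt n\,B_{j\cdot}^T/\sqrt{\Omega_{jj}}\in\R^d,\qquad \rho_{jk}=\Omega_{jk}/\sqrt{\Omega_{jj}\Omega_{kk}} .
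\]

\begin{definition}[Information equation]
For a $d\times d$ matrix $\lambda\succeq0$, let $\omega_\lambda=\lambda^{1/2}z+\eta$, where $\eta\sim N(0,I_d)$ is independent of $(w,z)$. Let
\[
v_\lambda=\var(z\mid w,\omega_\lambda),\qquad \bar v_\lambda=\E v_\lambda,\qquad J(\lambda)=\bar v_\lambda^{-1}-I-\lambda .
\]
The information equation is
\begin{equation}\label{eq:fp}
e=\cT(e):=(1-\kappa)\,J(e/\kappa),\qquad e\succeq 0.
\end{equation}
\end{definition}

For normal predictors and the symmetric binary models of \cite{tpt}, equation (\ref{eq:fp}) reduces to the one found there for the best convex loss. Its analogue for robust regression appears in \cite{bean}.

\begin{proposition}\label{prop:J}
Under Assumptions \ref{a:reg}--\ref{a:cov} the following hold.
\begin{enumerate}
\item[(a)] $J$ is continuous and nondecreasing, and $\Lambda(I-\Lambda)^{-1}=J(0)\preceq J(\lambda)\preceq\cI$. Equation (\ref{eq:fp}) has a smallest solution $e_-\succ0$ and a largest solution $e_+$.
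\item[(b)] $e_\pm\to\cI$ as $\kappa\to0$, and $e_\pm/(1-\kappa)\to J(0)$ as $\kappa\to1$.
\item[(c)] If $f(y\mid\cdot)$ is log-concave for each $y$, then $e_-=e_+$ for all $\kappa$. For any $f$, $e_-=e_+$ when $\kappa$ is close enough to $0$ or to $1$.
\end{enumerate}
\end{proposition}

Log-concave links include logistic, probit, multinomial and ordinal regression, and monotone transformations of a linear model with log-concave errors.

Fix $m$. For $h\in(\R^d)^m$, let $\mathcal P_n(h)$ be the set of pairs $(\Sigma,B)$ in (\ref{eq:model}) with $(h_1,\dots,h_m)=h$ and $|\rho_{jk}|\le n^{-1/4}$ for $j<k\le m$. The \emph{normal means problem with information $e$} consists of independent observations $T_j\sim N(e^{1/2}h_j,I_d)$.

\begin{theorem}\label{thm:bound}
Suppose Assumptions \ref{a:reg}--\ref{a:cov} hold. Let $\delta_n\subset\{1,\dots,m\}$ be any sequence of rejection sets, which may depend on $f$, $\nu$ and $r_1,\dots,r_n$. Every subsequence has a further subsequence along which the following is true. There is a procedure $\delta$ in the normal means problem with information $e_+$ such that, for every $h$ and every real function $\mathsf c$ of the rejection set,
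\begin{equation}\label{eq:dom}
\liminf_n\ \sup_{\mathcal P_n(h)}\E\,\mathsf c(\delta_n)\ \ge\ \E_h\,\mathsf c(\delta).
\end{equation}
In particular, if $m=1$ and $\delta_n$ has level $\alpha$ on $\mathcal P_n(0)$, then for every $c>0$,
\begin{equation}\label{eq:maximin}
\limsup_n\ \inf_{h^Te_+h=c}\ \inf_{\mathcal P_n(h)}\Prob(\cH_1\text{ is rejected})\ \le\ \Prob\{\bar\chi_d(\chi^2_d(c))\le\alpha\}.
\end{equation}
\end{theorem}

Take for $\mathsf c$ first the false discovery proportion and then the number of missed signals. If $\delta_n$ controls the FDR, then so does $\delta$, and the power that $\delta_n$ guarantees is at most the power of $\delta$.

\begin{remark}
The bound is a worst case over $\Sigma$. A method that relies on sparsity or on knowledge of $\Sigma$ can do better where that knowledge is correct. Suppose, however, that a test of $\cH_1$ is invariant under the linear changes of predictors that preserve $\cH_1$. Then its power is constant on $\mathcal P_n(h)$, and the bound holds at every $\Sigma$.
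\end{remark}

\begin{remark}
Someone who knows the radii can append irrelevant predictors, so the problem becomes harder as $p$ grows. Since $e_+\preceq(1-\kappa)\cI$, no test can guarantee nontrivial power against bounded $h$ when $p\ge n$. Thus $\kappa<1$ is the whole range of interest.
\end{remark}

\section{Model Free Multiple Testing using Iterated SIR (MTI)}\label{sec:mti}

For validity we use neither the model (\ref{eq:model}) nor Assumptions \ref{a:reg}--\ref{a:cov}. We need only the following form of the linearity condition.

\begin{assumption}\label{a:sym}
For each true $\cH_j$ there is a vector $\gamma_j$ such that, given $x_{-j}$, the law of $x_j-\gamma_j^Tx_{-j}$ is symmetric about zero.
\end{assumption}

Every centered elliptical law with a nonsingular scatter matrix satisfies Assumption \ref{a:sym}. To see this, place $x_j$ last and write $x$ as a lower triangular matrix times a spherical vector.

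We split the predictors, and not the sample. For a block $\cB$ of hypotheses, we learn $d$ scores for each observation from $(\vy,X_{-\cB})$, and then ask whether they help to predict $x_j$, $j\in\cB$.

\subsection{Iterated SIR}
Let $\ell_i$ be the leverage of the $i$-th row of $X_{-\cB}$. Estimate the radii by $\hat r_i=\{\ell_i/(1-\ell_i)\}^{1/2}$, and put $\hat D=\diag(\hat r_i)$. Let $P$ be the projection on $\col(\hat D^{-1}X_{-\cB})$.

Fix nested finite partitions $\mathcal S_1,\mathcal S_2,\dots$ of the range of $y$ that generate its $\sigma$-field, such as dyadic slices. For an integer $L$, the dictionary consists of the functions
\[
\psi(y,\ell,\omega)=1(y\in A)\,\ell^{a}\,\omega^{\beta}\exp(-|\omega|^2),\qquad A\in\mathcal S_L,\quad 0\le a\le L,
\]
where $\omega^\beta$ is a monomial of degree at most $L$ in $\omega\in\R^d$. Start with $\omega_1=\dots=\omega_n=0$ and repeat the following steps $L$ times.
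\begin{enumerate}
\item[(i)] Form the matrix $\Phi$ with one column for each $\psi$ and entries
\[
\psi(y_i,\ell_i,\omega_i)-\omega_i^T\,\frac1n\sum_{l=1}^n\nabla_\omega\psi(y_l,\ell_l,\omega_l).
\]
Let $P_\Phi$ project on its left singular vectors with singular values above $n^{1/4}$.
\item[(ii)] Let $F\in\R^{n\times d}$ be $\sqrt n$ times the $d$ leading eigenvectors of $P_\Phi PP_\Phi$.
\item[(iii)] Replace $\omega_1,\dots,\omega_n$ by the rows of $\{P-n^{-1}(\tr P)I\}F$.
\end{enumerate}
The output is the last $F$. Step (ii) is a canonical correlation analysis, and in the first round it is SIR on the rescaled predictors with response $(y,\ell)$. Later rounds also use the current estimate $\omega_i$ of the index.

\subsection{The $p$-values}
For $j\in\cB$, let $M$ be the projection on $\col(\hat D^{-1}X_{-j})^\perp$, and let $\hat\epsilon=M\hat D^{-1}X_{\cdot j}$. Let $U\in\R^{n\times d}$, with rows $u_i^T$, be an orthonormal basis of $\col(MF)$. The test statistic is $U^T\hat\epsilon$. With $k_0=\tr M/n$, we estimate its variance by
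\[
\hat\Gamma=\sum_iK_i\hat\epsilon_i^2,\qquad K_i=\frac1{k_0^2}\Big(u_iu_i^T-\frac{1-k_0}{n}I_d\Big).
\]
The errors behind $\hat\epsilon$ have unknown scales and need not have moments. Nevertheless, the largest error and the error of $\hat\Gamma$ have observable confidence bounds. Let $c_n=8\log n$, $\mu_0=\min_iM_{ii}$ and $\mu_1=\max_{i\ne l}|M_{il}|$. The two bounds are
\begin{align*}
\bar\epsilon&=\frac1{\mu_0}\Big(\max_i|\hat\epsilon_i|+\frac{c_n\mu_1|\hat\epsilon|}{\sqrt{\mu_0-c_n\mu_1}}\Big),\\
\Delta&=\bar\epsilon^{\,2}\Big\{\sum_l\Big\|\sum_iM_{li}^2K_i-u_lu_l^T\Big\|_F+c_n\Big(\sum_i\|K_i\|_F^2\Big)^{1/2}\Big\}.
\end{align*}
Put $s_+=\eig_{\max}(\hat\Gamma)+\Delta$ and $s_-=\eig_{\min}(\hat\Gamma)-\Delta$, and define
\begin{equation}\label{eq:p}
\hat p_j=1\wedge\Big\{\bar\chi_d\Big(\frac{|U^T\hat\epsilon|^2}{s_+}\Big)+\frac{58d^{1/4}\,\bar\epsilon^{\,3}\sum_i|u_i|^3}{s_-^{3/2}}+\frac3{n^2}\Big\}.
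\end{equation}
We set $\hat p_j=1$ if $n<3$, if $\mu_0\le c_n\mu_1$, if $s_-\le0$, or if any step above is undefined. Algorithm \ref{alg} combines the $p$-values. For fixed $L$ and $d$ its running time is polynomial in $n$ and $p$.

\begin{algorithm}[ht]
\begin{enumerate}
\item Divide the predictors into consecutive blocks of size $L$, and compute $\hat p_1,\dots,\hat p_p$.
\item For each $j$, delete the $j$-th predictor, repeat Step 1, and apply BH at level $q$. Let $R_j$ be the larger of $1$ and the number of rejections.
\item Let $\mathcal C=\{j:\hat p_j\le qR_j/p\}$.
\item Draw $\zeta$ uniformly on $(0,1)$. Let $k^*$ be the largest integer $k\ge0$ with $\#\{j\in\mathcal C:\zeta R_j\le k\}\ge k$.
\item Reject $\cH_j$ if $j\in\mathcal C$ and $\zeta R_j\le k^*$.
\end{enumerate}
\caption{Multiple Testing using Iterated SIR (MTI)}\label{alg}
\end{algorithm}

\subsection{Validity and power}

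\begin{theorem}\label{thm:valid}
Suppose Assumption \ref{a:sym} holds. Let $n,p,d,L$ and the conditional law of $y$ be arbitrary. If $\cH_j$ is true, then $\Prob(\hat p_j\le\alpha\mid\vy,X_{-j})\le\alpha$ for all $\alpha\in(0,1)$. If $p_0$ hypotheses are true, then MTI satisfies
\[
\mathrm{FDR}\le q\,p_0/p .
\]
\end{theorem}

\begin{remark}\label{rem:abs}
The constants in (\ref{eq:p}) are very conservative. The corrections vanish asymptotically, but at the sample sizes used in \cite{zx} they would allow no rejection. Steps 2--5 control the FDR with any conditionally valid $p$-values, and the statistic of \cite{zx} supplies one that has no such constants.

Split the sample by fair coin tosses and compute that statistic by least squares, setting it to zero if either design is rank deficient. Let $\pi_j$ be the probability, over splits, that it is not positive. Then $2\pi_j$ is conditionally valid under Assumption \ref{a:sym}, by the tournament argument of \cite{jack,guan}. Indeed, condition also on the absolute errors. Say that a sign vector $s$ beats $s'$ if the statistic is positive when the errors have signs $s$ and the split is $\{i:s_i\ne s_i'\}$. Exchanging $s$ and $s'$ reverses the sign of the statistic, so at most one of them beats the other. If $N$ sign vectors have $\pi_j\le\alpha$, counting ordered pairs among them gives $N^2/2\le N\alpha2^n$. We claim no optimality for this variant.
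\end{remark}

We now turn to power. The next theorem places no condition on $\Sigma$ or $B$ outside the block being tested.

\begin{theorem}\label{thm:power}
Suppose (\ref{eq:model}) and Assumptions \ref{a:reg}--\ref{a:cov} hold. There are matrices $e_L$, depending only on $(f,\nu,\kappa)$ and the dictionary, such that $e_L\to e_-$ and the following holds for all large $L$. Let $\cB$ have fixed size, let $h_j$ converge for $j\in\cB$, and let $(\rho_{jk})_{j,k\in\cB}$ converge to a nonsingular matrix. Then, denoting the limits by the same letters,
\[
(\hat p_j)_{j\in\cB}\ \Rightarrow\ \big(\bar\chi_d(|T_j|^2)\big)_{j\in\cB},
\]
where the $T_j$ are jointly normal with $\E T_j=e_L^{1/2}h_j$ and $\cov(T_j,T_k)=\rho_{jk}I_d$.
\end{theorem}

\begin{corollary}\label{cor}
Take $\cB=\{1\}$. The test that rejects when $\hat p_1\le\alpha$ has level $\alpha$ for every $n$, every centered elliptical design and every link. Under the conditions of Theorem \ref{thm:power}, whenever $e_-=e_+$, it attains the bound (\ref{eq:maximin}) as $n\to\infty$ and then $L\to\infty$.
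\end{corollary}

The calibration in Steps 2--5 also has no asymptotic cost. For a law $\mathsf H$ on $\R^d$ that is not concentrated at $0$, let
\[
G(t)=\int\Prob\{\bar\chi_d(\chi^2_d(h^Te_-h))\le t\}\,\mathsf H(dh),
\]
and let $t_q$ be the unique positive root of $t=qG(t)$. This is the limiting BH threshold in the normal means problem with information $e_-$ \cite{gw}.

\begin{theorem}\label{thm:fdrpower}
Suppose (\ref{eq:model}) and Assumptions \ref{a:reg}--\ref{a:cov} hold, and that the eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$. Suppose that the empirical law of $h_1,\dots,h_p$ converges weakly to $\mathsf H$, and that $p_0/p\to\pi_0=\mathsf H(\{0\})<1$. Then, in probability as $n\to\infty$ and then $L\to\infty$, the rejections of MTI satisfy
\[
\frac{\#\{\text{rejections}\}}p\to G(t_q),\qquad \frac{\#\{\text{false rejections}\}}p\to\pi_0t_q .
\]
\end{theorem}

\section{Examples}\label{sec:ex}

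\subsection{Normal predictors}
Let $r\equiv1$. The first round of the iteration is then asymptotically ordinary SIR. With fine slices its information is $\cT(0)=(1-\kappa)\Lambda(I-\Lambda)^{-1}$. Applied to half of the sample, the same formula has the factor $1/2-\kappa$ in place of $1-\kappa$, so the two halves used in \cite{zx} together retain the fraction $(1-2\kappa)/(1-\kappa)$ when $\kappa<1/2$.

By Proposition \ref{prop:J}(b), iteration recovers the full Fisher information $\cI$ as $\kappa\to0$, while SIR itself becomes efficient as $\kappa\to1$. In the inverse regression model of \cite{cook07}, where $z\mid y$ is normal with constant variance, $J$ is constant and SIR is efficient for every $\kappa$.

\subsection{The normal linear model}
Let $d=1$, $y=B^Tx+N(0,\sigma^2)$ and $\E r^4<\infty$. The link is log-concave, so (\ref{eq:fp}) has a unique solution $e$. Here $\bar v_\lambda=\E(1+\lambda+r^2/\sigma^2)^{-1}$. Define $\tau$ by
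\begin{equation}\label{eq:tau}
\E\{\tau r^2/(1+\tau r^2)\}=\kappa .
\end{equation}
Rotation invariance and the proof of Lemma \ref{lem:radii} give $p\,(X^TX)^{-1}_{jj}/\Omega_{jj}\to\tau$. The least squares $t$-test therefore has information $\kappa\lambda_0$, where $\lambda_0=1/(\sigma^2\tau)$.

Let $a=(\lambda_0+r^2/\sigma^2)^{-1}$, so that $\E a=(1-\kappa)/\lambda_0$. If $r$ is not constant, Jensen's inequality gives
\[
\bar v_{\lambda_0}=\E\frac a{1+a}<\frac{\E a}{1+\E a},
\]
which is the same as $\cT(\kappa\lambda_0)>\kappa\lambda_0$. Hence $e>\kappa\lambda_0$. For large $L$ the model-free test has strictly larger limiting power than the $t$-test, in the model for which the $t$-test was designed. This does not contradict the classical optimality of the $t$-test, which concerns tests that are valid for each fixed $X$.

\section{Conclusion}\label{sec:con}
Ellipticity alone suffices for FDR control in finite samples. When $p$ is a fraction of $n$ and the information equation has a unique solution, the maximin power for a coordinate can be reached without knowing the link or the radial law, and without giving up this guarantee.

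Some questions are left open. If $e_-\ne e_+$, we only locate the maximin information between the two. The converse concerns a fixed number of hypotheses, and we do not claim that BH is the best rule in the limiting problem. The power theory takes $d$ as known and assumes coverage, which excludes even links. Finally, it would be useful to have a $p$-value with the efficiency of (\ref{eq:p}) and without its large constants.

\appendix
\section{Proof of Proposition \ref{prop:J}}

We drop the subscript $\lambda$ and write $\hat z=\E(z\mid w,\omega)$. We use a standard identity for normal channels \cite{pp}, which holds in any dimension and with any side information:
\begin{equation}\label{eq:der}
\text{the derivative of $\bar v_\lambda$ in the direction $A$ is }-\E(vAv).
\end{equation}
The joint density of $(z,w,\omega)$ has score $S-z+\lambda^{1/2}\eta$ in $z$, with variance $\cI+I+\lambda$. The van Trees inequality gives $\bar v\succeq(\cI+I+\lambda)^{-1}$, that is, $J\preceq\cI$. By (\ref{eq:der}), $J$ is continuous.

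\begin{lemma}\label{lem:proj}
Let $\cG_\lambda=\{\phi\in L^2(w,\omega_\lambda):\E(\phi\eta)=0\}$, and let $\Pi_\lambda$ be the second moment matrix of the projection of $z$ on $\cG_\lambda$. Then $J(\lambda)=\Pi_\lambda(I-\Pi_\lambda)^{-1}$.
\end{lemma}
\begin{proof}
We have $\E\{(z-\hat z)\eta^T\}=-\bar v\lambda^{1/2}$, so $\E(\hat z\eta^T)=\bar v\lambda^{1/2}$. Hence the coordinates of $\phi^*=\bar v^{-1}\hat z-\lambda^{1/2}\omega$ lie in $\cG_\lambda$. For $\phi\in\cG_\lambda$, $\E(\phi^*\phi)=(I+J)\E(z\phi)$. Thus $\phi^*$ is $I+J$ times the projection of $z$. Since $\E(\phi^*z^T)=J$, we get $(I+J)\Pi_\lambda=J$.
\end{proof}

(a) If $\lambda\preceq\lambda'$, realize $\omega_\lambda$ as a linear function of $\omega_{\lambda'}$ plus independent noise. Averaging $\phi\in\cG_\lambda$ over this noise gives a member of $\cG_{\lambda'}$ with the same covariance with $z$ and no larger norm. So $\Pi_\lambda\preceq\Pi_{\lambda'}$, and $J$ is nondecreasing. The sequences $\cT^k(0)$ and $\cT^k((1-\kappa)\cI)$ are monotone and bounded, and their limits are $e_-$ and $e_+$. The same comparison shows that
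\begin{equation}\label{eq:sub}
0\preceq e\preceq\cT(e)\quad\text{implies}\quad e\preceq e_+ .
\end{equation}

(b) Put $K=(I+\lambda)^{-1}$ and $\bar S=\E(S\mid w,\omega)$. The conditional density of $z$ given $(w,\omega)$ has score $S-K^{-1}\{z-\E(z\mid\omega)\}$. Integration by parts gives
\begin{equation}\label{eq:ibp}
\hat z-\E(z\mid\omega)=K\bar S,\qquad v=K+\cov(z,S\mid w,\omega)K .
\end{equation}
The first identity yields $\bar v=K-K\var(\bar S)K$, so $J\succeq\var(\bar S)$. As $\eig_{\min}(\lambda)\to\infty$, $\bar S\to S$ in $L^4$, and hence $J\to\cI$. Now use $(1-\kappa)J(0)\preceq e_\pm\preceq(1-\kappa)\cI$ and the continuity of $J$ at $0$.

(c) By (\ref{eq:der}), the derivative of $J$ at $\lambda$ in the direction $\lambda$ is
\[
J'(\lambda)=\bar v^{-1}\E\{(v-\bar v)\lambda(v-\bar v)\}\bar v^{-1}.
\]
Let $t^*$ be the least $t$ with $e_+\preceq te_-$. It is bounded uniformly in $\kappa$. It suffices to show that $J'\prec J$ at $\lambda=te_-/\kappa$ for $1\le t\le t^*$. Indeed, $\cT(te_-)/t$ is then strictly decreasing, and $t^*>1$ would give $e_+\preceq\cT(t^*e_-)\prec t^*e_-$, a contradiction.

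For a log-concave link, the Brascamp--Lieb inequality gives $v\preceq K$. Both terms on the right side of
\[
\bar v(J-J')\bar v=\E(v-vK^{-1}v)+\E(v-\bar v)^2
\]
are therefore nonnegative definite. If the quadratic form vanished at $u\neq0$, then $(v-\bar v)u=0$ almost surely. The forms $\bar vJ'\bar v$ and $\bar vJ\bar v$ would then vanish at $u$, contrary to $J\succ0$.

For a general link it is enough that $J'\to0$. As $\kappa\to1$, $\lambda\to0$ and this is clear. As $\kappa\to0$, the eigenvalues of $\lambda$ and $\bar v^{-1}$ are of order $1/\kappa$. In $L^4$ we have $z-\hat z=O(\sqrt\kappa)$ and $S-\bar S=o(1)$. By (\ref{eq:ibp}), $\E\|v-\bar v\|_F^2\le\E\|v-K\|_F^2=o(\kappa^3)$, so $J'\to0$. \qed

\section{Local Alternatives}\label{app:local}

Let $|\cB|=b$, and let $\tilde x=x/r\sim N(0,\Sigma)$. The vector $\xi=\Omega_{\cB\cB}^{-1/2}(\Omega\tilde x)_\cB$ is standard normal and independent of $(r,\tilde x_{-\cB})$. With $\Theta=\Omega_{\cB\cB}^{-1/2}B_{\cB\cdot}$ and $\|\Theta\|<1$,
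\[
z=(I-\Theta^T\Theta)^{1/2}z'+\Theta^T\xi ,
\]
where $z'$ is a standard normal linear function of $\tilde x_{-\cB}$. Let $\mathbf n_j$ be the $j$-th column of $\Omega_{\cB\cB}^{1/2}$ divided by $\sqrt{\Omega_{jj}}$. Then $\mathbf n_j^T\mathbf n_k=\rho_{jk}$ and $h_j=\sqrt n\,\Theta^T\mathbf n_j$, and $\mathbf n_j^T\xi$ is the standardized residual of $\tilde x_j$ on $\tilde x_{-j}$.

Varying $\Theta$ with $\Sigma$ and $z'$ fixed defines a submodel of (\ref{eq:model}). Let $\Prob_\Theta$ be the law of the sample, radii included. Let $\Xi$ and $\mathbf S$ have rows $\xi_i^T$ and $S_i^T$.

\begin{lemma}\label{lem:lan}
For $\|\Theta\|,\|\Theta'\|\le1/2$, the total variation distance between $\Prob_\Theta$ and $\Prob_{\Theta'}$ is at most $C\sqrt n\|\Theta-\Theta'\|$. If $\sqrt n\,\Theta$ is bounded, then under $\Prob_0$,
\[
\log\frac{d\Prob_\Theta}{d\Prob_0}=\tr(\Theta^T\Xi^T\mathbf S)-\frac n2\tr(\Theta\cI\Theta^T)+o_P(1).
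\]
\end{lemma}
\begin{proof}
The root density of $y$ is $f(y\mid rz')^{1/2}$ composed with a rotation of $(z',\xi)$ that depends smoothly on $\Theta$. Rotations act on $L^2$ of the normal law as a strongly continuous unitary group. Since $\E(1+|z|^2)|S|^2<\infty$, the function $f^{1/2}$ lies in the domain of all the generators. The root density is thus continuously differentiable in $L^2$, with score $\xi S^T$ at $\Theta=0$. The first claim follows from the bound on the Hellinger distance, and the second from \cite[Theorem 7.2]{vdv}.
\end{proof}

\section{Proof of Theorem \ref{thm:bound}}

The radii are known, so we may regard the design as normal and the response as $w$. We first study an observer who sees the design only through its column space. We then construct a prior under which the design reveals essentially nothing more.

\subsection{Observing the column space}
Let $N=n+o(n)$ with $N\ge n$. Let $\cV$ be the column space of an $N\times p$ standard normal matrix whose first $d$ columns are $Z$. Let $\cF$ be generated by $\cV$ and by the following observations, which are drawn independently given $Z$:
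\begin{itemize}
\item the responses $w_1,\dots,w_n$;
\item observations of the remaining rows of $Z$, with total mutual information $o(n)$;
\item the matrix $\sqrt\varepsilon Z$ plus standard normal noise.
\end{itemize}
Write $\bar Z=\E(Z\mid\cF)$, $Y=Z-\bar Z$, $Q_n=\bar Z^T\bar Z/N$ and $\mathsf C=\var(\mathrm{vec}\,Z\mid\cF)$. By (\ref{eq:der}), $\int_0^\infty\E\|\mathsf C\|_F^2\,d\varepsilon\le Nd$. We can therefore fix $\varepsilon\le N^{-1/2}$ with $\E\|\mathsf C\|_F^2\le dN^{3/2}$. If $Y'$ is a conditionally independent copy of $Y$, Chebyshev's inequality and $Z^TZ/N\to I$ give
\begin{equation}\label{eq:conc}
\bar Z^TY=o_P(N),\qquad Y^TY'=o_P(N),\qquad Y^TY/N=I-Q_n+o_P(1).
\end{equation}
Now append $m$ rows to the normal matrix. Let $t\in\R^{m\times d}$ be the new rows of $Z$, and let $\cV^+$ be the new column space.

\begin{lemma}\label{lem:new}
Let $\varphi_n$ be a randomized function of $(\cF,\cV^+)$ with values in a fixed compact metric space. Let $(Q,t,\varphi)$ be a subsequential weak limit of $(Q_n,t,\varphi_n)$. Then $Q\prec I$ almost surely, and $t$ is independent of $Q$. Moreover, $\varphi$ can be realized as a randomized function of $Q$ and of
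\[
\lambda(Q)^{1/2}t_k+\eta_k,\quad k\le m,\qquad\text{where }\lambda(Q)=(1-\kappa)Q(I-Q)^{-1}
\]
and the $\eta_k$ are independent $N(0,I_d)$ vectors.
\end{lemma}

\begin{proof}
\emph{Step 1: $Q\prec I$.} The Gaussian logarithmic Sobolev inequality gives $\MI(z;w)\le\tr\cI/2$, so $\MI(Z;\cF\mid\cV)\le CN$. Let $A_\delta$ be the event that the singular values of $Z/\sqrt N$ lie in $[1/2,2]$, that $\|\bar Z\|\le2\sqrt N$, and that $|Yu|\le\delta\sqrt N$ for some unit vector $u$. Given $\cV$, the direction of $Zu$ is uniform in $\cV$. If $Z$ and $\cF$ were independent given $\cV$, a $\delta$-net of vectors $u$ would bound the probability of $A_\delta$ by $(3/\delta)^d(10\delta)^{p-1}$. Fano's inequality then gives $\limsup\Prob(A_\delta)\le C/\log(1/(10\delta))$. Let $\delta\to0$ and use (\ref{eq:conc}).

\emph{Step 2: a change of measure.} Given $\cV$, the law of $Z$ is invariant under rotations of $\cV$, and $Z^TZ$ is Wishart with $N$ degrees of freedom. So $Z$ has a density on $\cV^d$ proportional to $\exp(-\|Z\|_F^2/2)\det(Z^TZ)^{(N-p)/2}$.

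The space $\cV^+$ is a graph $\{(v,a^Tv):v\in\cV\}$ with $a\in\cV^m$, and $t=a^TZ$. Given $\cV$, the law of $a$ is rotation invariant. By the inverse Wishart law, $a^Ta\to\kappa(1-\kappa)^{-1}I_m$. Let $\Prob^*$ be the law under which $a$ is drawn given $\cV$, independently of $Z$ and the observations. Dividing the density of $Z$ given $\cV^+$ by its density given $\cV$ yields
\[
\frac{d\Prob}{d\Prob^*}=\frac{\det(Z^TZ)^{m/2}}{\E\det(Z^TZ)^{m/2}}\,\det(I+a^Ta)^{d/2}\exp\Big(-\frac{\|t\|_F^2}2\Big)\det\{I+t(Z^TZ)^{-1}t^T\}^{(N+m-p)/2}.
\]
Under $\Prob^*$ the entries of $t$ are asymptotically independent $N(0,1/(1-\kappa))$. The ratio therefore differs by $o_P(1)$ from the bounded function
\[
\mathcal L(t)=(1-\kappa)^{-md/2}\exp(-\kappa\|t\|_F^2/2),
\]
and $\E^*\mathcal L(t)\to1$. By Scheff\'e's argument the difference tends to zero in $L^1(\Prob^*)$.

\emph{Step 3: the limit.} Under $\Prob^*$ write $a=g(g^Tg)^{-1/2}(a^Ta)^{1/2}$, where the columns of $g$ are independent standard normal vectors in $\cV$. Then $t=\bar t+t'+o_P(1)$, where
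\[
\bar t=g^T\bar Z/\sqrt{N(1-\kappa)},\qquad t'=g^TY/\sqrt{N(1-\kappa)} .
\]
Let $\chi(\theta)$ be the characteristic function of $t'$ given $(\cF,g,a^Ta)$. Integrating over $g$ gives
\begin{align*}
\E^*\{\chi(\theta)\mid\cF\}&=\E\big[\exp\{-\|Y\theta^T\|_F^2/(2N(1-\kappa))\}\mid\cF\big],\\
\E^*\{|\chi(\theta)|^2\mid\cF\}&=\E\big[\exp\{-\|(Y-Y')\theta^T\|_F^2/(2N(1-\kappa))\}\mid\cF\big].
\end{align*}
By (\ref{eq:conc}), $\chi(\theta)=\exp[-\tr\{\theta(I-Q_n)\theta^T\}/(2(1-\kappa))]+o_P(1)$.

Pass to a joint limit under $\Prob^*$. Given $Q$, the rows of $\bar t$ are independent $N(0,Q/(1-\kappa))$. Given $(Q,\bar t,\varphi)$, the rows of $t-\bar t$ are independent $N(0,(I-Q)/(1-\kappa))$. Thus $t\indep Q$ and $\varphi\indep t\mid(Q,\bar t)$, and
\[
\bar t_k\mid(t,Q)\sim N\big(Qt_k,\ (Q-Q^2)/(1-\kappa)\big).
\]
This channel is equivalent to the one in the statement. The limit under $\Prob$ is obtained by reweighting with $\mathcal L(t)$, which preserves all three properties.
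\end{proof}

\begin{lemma}\label{lem:fix}
Every subsequential limit $Q$ satisfies $\kappa\lambda(Q)\preceq e_+$ almost surely.
\end{lemma}
\begin{proof}
Append one row, and observe its response and its $\varepsilon$-channel. Let $\bar Z^+$ and $\hat t$ be the resulting posterior means of the old rows and of the new row.

We first show that $\bar Z^+-\bar Z=o_P(\sqrt N)$. Let $H=(\bar Z^+-\bar Z)/\|\bar Z^+-\bar Z\|_F$, so that $\E\|\bar Z^+-\bar Z\|_F=\E\tr(H^TY)$. Extend $\Prob^*$ by drawing the new observations independently of everything else. Under $\Prob^*$, $H$ and $Y$ are independent given $\cF$, so $\E^*\{\tr(H^TY)\}^2\le\E\|\mathsf C\|=o(N)$. By Step 2 the density of $\Prob$ with respect to this extension is tight under $\Prob$, so $\Prob$ is contiguous to it. Uniform integrability proves the claim.

Let $u\in\R^d$, and let $\chi\ge0$ be bounded and continuous. The $n+1$ rows with a response are exchangeable, and the analogue of $Q_n$ in the enlarged problem is symmetric in them and equals $Q_n+o_P(1)$. With (\ref{eq:conc}) this gives
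\begin{equation}\label{eq:up}
\limsup\E\big[\chi(Q_n)\{u^T(t-\hat t)\}^2\big]\le\E\big[\chi(Q)\,u^T(I-Q)u\big].
\end{equation}

For a lower bound, truncate $u^Tt$ and $u^T\hat t$ to $[-K,K]$, which does not increase the error. Take a finite partition of the range of $w$. Redraw the new response from its marginal law within its cell, and replace the new $\varepsilon$-channel by pure noise. By martingale convergence, this changes the joint law arbitrarily little in total variation when the partition is fine and $n$ is large. The estimator is now a finite list, indexed by the cells, of bounded randomized functions of $(\cF,\cV^+)$. The cell probabilities are continuous in $t$. By Lemma \ref{lem:new}, the limiting error is at least the Bayes error for the truncated $u^Tt$ given $(Q,w,\omega_{\lambda(Q)})$. Refine the partition and let $K\to\infty$. The left side of (\ref{eq:up}) is then seen to be at least $\E[\chi(Q)u^T\bar v_{\lambda(Q)}u]$.

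Since $\chi$ and $u$ are arbitrary, $\bar v_\lambda\preceq I-Q$ almost surely, where $\lambda=\lambda(Q)$. Taking inverses gives $I+\lambda/(1-\kappa)\preceq I+\lambda+J(\lambda)$, that is, $\kappa\lambda\preceq\cT(\kappa\lambda)$. Apply (\ref{eq:sub}).
\end{proof}

\subsection{A least favorable prior}
Let $n\le N\le2n$, and let $\mathbf G=OR$ be the QR decomposition of an $N\times p$ standard normal matrix. The frame $O$ is independent of $R$. The entries $R_{kk}\sim\chi_{N-k+1}$ and $R_{kl}\sim N(0,1)$, $l>k$, are independent. Put
\[
\sigma_k^2=\frac{N(N-p)}{p(N-k)(N-k+1)},\qquad\text{so that}\quad\sum_{k=1}^p\sigma_k^2=1,\quad(N-k+1)\sigma_k^2+\sum_{l>k}\sigma_l^2=\frac Np .
\]
Let $W\in\R^{p\times d}$ have independent rows $W_k\sim N(0,(1-N^{-1/4})\sigma_k^2I_d)$ for $k>d$. Let its top block be $(I-\sum_{k>d}W_kW_k^T)_+^{1/2}$. Then $W^TW=I$ with probability tending to one. On that event, $Z=\mathbf GW$ and $\cV=\col(\mathbf G)$ have the joint law considered above. The variances are chosen so that the Gram--Schmidt frame adds little to the column space.

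\begin{lemma}\label{lem:flag}
$\MI(Z;O\mid\cV)=o(n)$, uniformly in $n\le N\le2n$.
\end{lemma}
\begin{proof}
Since $Z=O(RW)$, comparison with an isotropic normal law on $\cV^d$ bounds the information by the Kullback--Leibler divergence of $RW$ from $N(0,(N/p)I_{pd})$. We have $\E\|RW\|_F^2=N(d+o(1))$. It therefore suffices to show that the differential entropy of $RW$ is at least that of this normal law, up to $o(n)$.

Apply the chain rule from the last row upwards. For $k>d$, condition on $R_{kk}$ and on the rows of $R$ and $W$ after the $k$-th. The $k$-th row of $RW$ is then normal with variance
\[
(1-N^{-1/4})\sigma_k^2R_{kk}^2I+\sum_{l>k}W_lW_l^T .
\]
This matrix is $(N/p)I+o_P(1)$ uniformly in $k$, and it is at least $cR_{kk}^2I/N$. Its expected log determinant is thus at least $d\log(N/p)-o(1)$. For $k\le d$, condition on $W$ and on all of $R$ except $(R_{kl})_{l>d}$. The row is then normal with variance $\sum_{l>d}W_lW_l^T$, and it contributes at least $-C$. Conditioning does not increase entropy, so the lemma follows.
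\end{proof}

\subsection{Completion of the proof}
Choose $k_n=o(n)$ so that the bound in Lemma \ref{lem:flag} is $o(k_n)$, and let $N=n+mk_n$. Draw responses for the first $n$ rows of $Z$, and divide the other rows into $k_n$ groups of size $m$.

Let $X^\circ=\mathbf GT$, where $T$ is an independent upper triangular matrix with positive diagonal. The group of such matrices is solvable, hence amenable. By Reiter's condition we can choose the law of $T$ so that $RT$ and $T$ are within $1/n$ in total variation for all $R$ in a compact set of probability $1-1/n$. At a cost of $o(1)$ in total variation, jointly with $\mathbf G$, $W$ and the responses, $X^\circ$ may then be replaced by $OT$.

Each group defines a testing problem. Let $x^\circ_{(j)}$, $g_{(j)}$ and $t_j$, $j\le m$, be its rows in $X^\circ$, $\mathbf G$ and $Z$. Choose an invertible matrix $A$, as a function of the $x^\circ_{(j)}$, that maps $x^\circ_{(j)}$ to the $j$-th coordinate vector. Apply $\delta_n$ to $(Ax_i^\circ,w_i)_{i\le n}$. Given $W$, $T$ and the rows of the group, this is a sample from our model with $\Sigma=AT^TTA^T$ and $B=A^{-T}T^{-1}W$. Direct calculation gives $B_{j\cdot}^T=t_j$ and $\Omega_{jk}=g_{(j)}^Tg_{(k)}$. Hence
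\[
h_j=t_j/\sqrt\kappa+o_P(1),\qquad\rho_{jk}=O_P(n^{-1/2})\quad(j\ne k).
\]

Let $\tilde t^{(k)}$ be the rows of $Z$ in group $k$ plus normal noise of standard deviation $k_n/n$. Together these observations carry information $O(k_n\log(n/k_n))=o(n)$. By the chain rule,
\[
\sum_{k\le k_n}\MI\big(\tilde t^{(k)};O\mid\cV,w_1,\dots,w_n,\tilde t^{(1)},\dots,\tilde t^{(k-1)}\big)\le\MI(Z;O\mid\cV).
\]
Fix a group $k$ whose term is $o(1)$. Redraw $O$ from its law given the conditioning variables of that term. By Pinsker's inequality, the joint law of the decision and $\tilde t^{(k)}$ changes by $o(1)$. The weak limits of the decision and $h$ are therefore unchanged.

The decision is now of the form treated in Lemma \ref{lem:new}, with group $k$ as the appended rows. In the limit it is a randomized function of $Q$ and $\{\kappa\lambda(Q)\}^{1/2}h_j+\eta_j$, $j\le m$, where $Q$ is independent of $h$. By Lemma \ref{lem:fix}, these variables can be simulated from $e_+^{1/2}h_j+\eta_j$. This defines $\delta$.

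Fix $h^0$ and $\mathsf c$, and let $\chi\ge0$ be continuous and supported within distance $\epsilon$ of $h^0$. Lemma \ref{lem:lan}, with $\cB=\{1,\dots,m\}$, shows that each law in $\mathcal P_n(h)$ with $\chi(h)>0$ is within $C\epsilon$ of a law in $\mathcal P_n(h^0)$. Thus
\[
\E\{\chi(h)\mathsf c(\delta_n)\}\le\Big\{\sup_{\mathcal P_n(h^0)}\E\,\mathsf c(\delta_n)+C\epsilon\Big\}\E\chi(h)+o(1).
\]
The left side tends to $\E\{\chi(h)\E_h\mathsf c(\delta)\}$, where the $h_j$ are independent $N(0,I/\kappa)$. Since $\E_h\mathsf c(\delta)$ is continuous in $h$, letting $\epsilon\to0$ proves (\ref{eq:dom}). The chi-square test is maximin on spheres in the normal means problem, which gives (\ref{eq:maximin}). \qed

\section{Proof of Theorem \ref{thm:valid}}

Let $\cH_j$ be true, and put $\epsilon=\hat D^{-1}(X_{\cdot j}-X_{-j}\gamma_j)$. Then $\hat\epsilon=M\epsilon$ and $U^T\hat\epsilon=\sum_iu_i\epsilon_i$. Condition on $\vy$, $X_{-j}$ and all the $|\epsilon_i|$. The matrices $M$, $U$ and $\Gamma=\sum_iu_iu_i^T\epsilon_i^2$ are now fixed, and the signs of the $\epsilon_i$ are independent and uniform.

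A polynomial $Y$ of degree at most two in such signs satisfies $(\E|Y|^k)^{1/k}\le(k-1)(\E|Y|^2)^{1/2}$ for $k\ge2$ \cite[Chapter 9]{od}. By Minkowski's inequality this extends to Euclidean-valued $Y$. Markov's inequality with $k=2\log n$ gives
\begin{equation}\label{eq:hyper}
\Prob\{|Y|>c_n(\E|Y|^2/2)^{1/2}\}\le n^{-2}.
\end{equation}
Let $i^*$ maximize $|\epsilon_i|$, and let $A_{kl}=\sum_iM_{ki}K_iM_{il}$. Since $\|M\|\le1$, we have $\sum_{k,l}\|A_{kl}\|_F^2\le\sum_i\|K_i\|_F^2$. By (\ref{eq:hyper}), outside an event of probability $3n^{-2}$,
\begin{gather*}
\Big|\sum_{i\ne l}M_{il}\epsilon_i\epsilon_l\Big|\le c_n\mu_1|\epsilon|^2,\qquad
\Big|\sum_{l\ne i^*}M_{i^*l}\epsilon_l\Big|\le c_n\mu_1|\epsilon|,\\
\Big\|\sum_{k\ne l}A_{kl}\epsilon_k\epsilon_l\Big\|_F\le c_n\epsilon_{i^*}^2\Big(\sum_i\|K_i\|_F^2\Big)^{1/2}.
\end{gather*}
Suppose these hold and $\hat p_j<1$. The first inequality gives $|\hat\epsilon|^2\ge(\mu_0-c_n\mu_1)|\epsilon|^2$. The second then gives $|\epsilon_{i^*}|\le\bar\epsilon$. Since $\hat\Gamma=\sum_{k,l}A_{kl}\epsilon_k\epsilon_l$, the third gives $\|\hat\Gamma-\Gamma\|\le\Delta$. Hence $0\prec s_-I\preceq\Gamma\preceq s_+I$, and $\hat p_j\ge p^*+3n^{-2}$, where
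\[
p^*=\bar\chi_d\big(|\Gamma^{-1/2}U^T\epsilon|^2\big)+58d^{1/4}\sum_i|\Gamma^{-1/2}u_i\epsilon_i|^3
\]
and we set $p^*=1$ if $\Gamma$ is singular.

For independent centered vectors $V_i\in\R^d$ whose sum has variance $I_d$, the law of the sum differs from $N(0,I_d)$ on convex sets by at most $(42d^{1/4}+16)\sum_i\E|V_i|^3$ \cite[Theorem 1.1]{raic}. The second term of $p^*$ is fixed by the conditioning, so $\Prob(p^*\le a)\le a$ for $a\ge0$. For $3n^{-2}\le\alpha<1$ it follows that $\Prob(\hat p_j\le\alpha)\le3n^{-2}+(\alpha-3n^{-2})$. For smaller $\alpha$ the probability is zero.

For the FDR, fix the data. There are at least $k^*$ rejections, and $k^*=k^*(\zeta)$ is nonincreasing in $\zeta$. Let $\zeta_j=\sup\{\zeta:\zeta R_j\le k^*(\zeta)\}$. For $\zeta<\zeta_j$ we have $k^*(\zeta)\ge\zeta_jR_j$. With $0/0=0$, this gives $\int_0^11(\zeta R_j\le k^*)/k^*\,d\zeta\le1/R_j$. Since $R_j$ is a function of $(\vy,X_{-j})$,
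\[
\mathrm{FDR}\le\sum_{j:\ \cH_j\text{ true}}\E\,\frac{1(\hat p_j\le qR_j/p)}{R_j}\le\frac{qp_0}p . \qed
\]

\section{Proof of Theorem \ref{thm:power}}

Until the last step we work under the law $\Prob_0$ of Appendix \ref{app:local}. Put $a_n=\sqrt{\log n/n}$ and $D=\diag(r_i)$. Let $P^\circ$ be the projection on $\col(D^{-1}X_{-\cB})$. Given $(w_i,z_i)_{i\le n}$, it is the identity on $\col(Z)$ and a uniformly random projection of rank $p-b-d$ on $\col(Z)^\perp$.

\begin{lemma}\label{lem:radii}
With $\tau$ as in (\ref{eq:tau}), $\max_i|\hat r_i^2/(\tau r_i^2)-1|=O_P(a_n)$. Consequently $\|P-P^\circ\|=O_P(a_n)$.
\end{lemma}
\begin{proof}
In whitened coordinates, $\hat r_i^2=r_i^2g_i^TH_{-i}^{-1}g_i$, where $H=\sum_lr_l^2g_lg_l^T$ and $H_{-i}$ omits the $i$-th term. Choose $\delta>0$ and $K$ with $\nu(r\ge\delta)>(1+\kappa)/2$ and $\nu(r>K)<\kappa/2$. Standard bounds on the singular values of normal matrices show that, with probability tending to one, $H_{-i}\succeq cnI$ for all $i$, and at least $\kappa n/3$ eigenvalues of $H$ are below $Cn$. Then $\tau_n=\tr H^{-1}$ is of order one. By interlacing, $\tr H_{-i}^{-1}=\tau_n+O(1/n)$. The Hanson--Wright inequality and a union bound give $\hat r_i^2=\tau_nr_i^2(1+O_P(a_n))$ uniformly in $i$. Finally, $\sum_i\hat r_i^2/(1+\hat r_i^2)=p-b$. Monotonicity and the central limit theorem yield $\tau_n=\tau+O_P(a_n)$.
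\end{proof}

Let $\eta_1,\eta_2,\dots$ be independent $N(0,1)$ variables, independent of $(w,z)$. For a function $\phi$ of these variables and of $(w,z)$, let $[\phi]$ be the array of its values on the $n$ observations. Call $\phi$ \emph{admissible} if it is bounded by $C(1+|z|+|\eta|)$ and is orthogonal to $z$ and to every $\eta_l$.

\begin{lemma}\label{lem:haar}
Let $\phi_1,\dots,\phi_K$ be orthonormal and admissible, with $\phi_k$ a function of $(w,z,\eta_1,\dots,\eta_{k-1})$. One can construct independent $N(0,I_n)$ vectors $[\eta_k]$, independent of $(w_i,z_i)_{i\le n}$, such that
\[
\big|(P^\circ-\kappa I)[\phi_k]-\sqrt{\kappa(1-\kappa)}\,[\eta_k]\big|=O_P(1),\qquad k\le K .
\]
\end{lemma}
\begin{proof}
We use induction on $k$. The span $\mathcal E$ of $Z$, $[\phi_l]$ and $P^\circ[\phi_l]$, $l<k$, is invariant under $P^\circ$. Given everything constructed so far, $P^\circ$ is a uniformly random projection on $\mathcal E^\perp$. The functions $z$, $\phi_l$, $\eta_l$ $(l<k)$ and $\phi_k$ are orthonormal. By the induction hypothesis and the central limit theorem, the projection $u$ of $[\phi_k]$ on $\mathcal E^\perp$ satisfies $|u-[\phi_k]|=O_P(1)$ and $|u|=\sqrt n+O_P(1)$.

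Now $P^\circ u=\beta u+\sqrt{\beta(1-\beta)}\,|u|\,s$. Here $\beta=\kappa+O_P(n^{-1/2})$ has a beta law, and $s$ is uniform on the unit sphere orthogonal to $\mathcal E$ and $u$. Define $[\eta_k]$ as $s$ times an independent chi variable, plus an independent standard normal vector in the span of $\mathcal E$ and $u$.
\end{proof}

\emph{Step 1: one round.} Write $A\approx A'$ if $\|A-A'\|_F=O_P(\log n)$. For $0\prec\Pi\prec I$ define
\begin{equation}\label{eq:state}
e(\Pi)=(1-\kappa)\Pi(I-\Pi)^{-1},\qquad
\omega^\Pi=(1-\kappa)\Pi^{1/2}z+\sqrt{\kappa(1-\kappa)}\,(I-\Pi)^{1/2}\eta ,
\end{equation}
where $\eta\sim N(0,I_d)$ is a linear function of the $\eta_l$. Then $\omega^\Pi$ is an invertible linear function of $\omega_\lambda$ with $\lambda=e(\Pi)/\kappa$. Let $\ell^\circ=\tau r^2/(1+\tau r^2)$. Let $\cG^L$ be the span of the functions
\[
\psi(y,\ell^\circ,\omega^\Pi)-(\omega^\Pi)^T\E\nabla_\omega\psi(y,\ell^\circ,\omega^\Pi).
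\]
By Stein's lemma they are orthogonal to every $\eta_l$. In the first round we take $\omega^\Pi=0$.

Suppose that the matrix of current $\omega_i$ is $\approx[\omega^\Pi]O$ for some random orthogonal $O$. The dictionary functions and their gradients are bounded and Lipschitz in $(\ell,\omega)$, and their span is rotation invariant. By Lemma \ref{lem:radii}, $\Phi$ is within $O_P(\log n)$ of a matrix whose column space is $[\cG^L]$ and whose nonzero singular values are of order $\sqrt n$. Hence $P_\Phi$ is within $O_P(\log n/\sqrt n)$ of the projection on $[\cG^L]$.

Let $\phi$ be an orthonormal basis of $\cG^L$, and let $C=\E(z\phi^T)$. The coordinates of $\phi-C^Tz$ are admissible. Orthonormalize them against the functions used in earlier rounds, and apply Lemmas \ref{lem:radii} and \ref{lem:haar}. This gives
\begin{equation}\label{eq:Pphi}
P[\phi]\approx\big[\kappa\phi+(1-\kappa)C^Tz+\sqrt{\kappa(1-\kappa)}\,\eta'\big],
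\end{equation}
where $\eta'\sim N(0,I-C^TC)$ is linear in the $\eta_l$, and hence orthogonal to $\phi$. Therefore
\[
[\phi]^TP[\phi]/n=\kappa I+(1-\kappa)C^TC+O_P(\log n/\sqrt n).
\]
If $\Pi'=CC^T\succ0$, the $d$ leading eigenvalues are separated from the others. It follows that $F\approx[\phi_*]O'$ for an orthogonal $O'$, where $\phi_*=\Pi'^{-1/2}C\phi$ and $\E(z\phi_*^T)=\Pi'^{1/2}$. By (\ref{eq:Pphi}), the new matrix of $\omega_i$ is $\approx[\omega^{\Pi'}]O'$. We write $\cT_L$ for the map $e(\Pi)\mapsto e(\Pi')$, and $\cT_L(0)$ for the result of the first round.

\emph{Step 2: the limit in $L$.} As $L\to\infty$, the dictionary spans a dense subspace of $L^2(w,\omega^\Pi)$. By Stein's lemma, the gradient correction is a bounded projection of this space onto $\cG_\lambda$. So $\cG^L$ increases to a dense subspace of $\cG_\lambda$, and $\cT_L\uparrow\cT$ by Lemma \ref{lem:proj}. Likewise $\cT_L(0)\uparrow\cT(0)$.

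The form $u^T\Pi'u=\sup_{\phi\in\cG^L}\E(2u^Tz\,\phi-\phi^2)$ is lower semicontinuous in $(\Pi,u)$, and its limit is continuous. By Dini's theorem the convergence is uniform on $\{\cT(0)/2\preceq e\preceq e_-\}$. Given $\epsilon<1/2$, for large $L$ we thus have $(1-\epsilon)\cT\preceq\cT_L\preceq\cT$ on this set and at $0$. All iterates stay in the set, so Step 1 applies in every round. By monotonicity, $e_L:=\cT_L^L(0)$ satisfies
\[
\{(1-\epsilon)\cT\}^k(0)\preceq e_L\preceq e_-,\qquad k\le L .
\]
Let $L\to\infty$, then $\epsilon\to0$, and then $k\to\infty$. We obtain $e_L\to e_-$.

\emph{Step 3: the statistic.} Let $\Pi$ and $\phi_*$ refer to the last round, so that $e(\Pi)=e_L$. Rotating $F$ does not change $\hat p_j$, so we may assume $F\approx[\phi_*]$. Then
\begin{equation}\label{eq:res}
(I-P)F\approx\big[(1-\kappa)(\phi_*-\Pi^{1/2}z)-\sqrt{\kappa(1-\kappa)}\,(I-\Pi)^{1/2}\eta\big].
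\end{equation}
The function in brackets has second moment matrix $(1-\kappa)(I-\Pi)$. We have $\E(zS^T)=0$ and $\E(\eta S^T)=0$. Since $\E\nabla_\omega\phi_*=0$, integration by parts in $z$ gives $\E(\phi_*S^T)=\E(\phi_*z^T)=\Pi^{1/2}$. If $U_0$ is the symmetric orthonormalization of $(I-P)F$, it follows that
\begin{equation}\label{eq:drift}
U_0^T\mathbf S/\sqrt n\to e_L^{1/2}\quad\text{in probability.}
\end{equation}
The projection $I-P-M$ has rank $b-1$. Its range is spanned by the images under $(I-P)\hat D^{-1}D$ of normal vectors that are independent of $(P,F,\hat D,D)$. So $MF\approx(I-P)F$, and we may choose $U$ with $\sqrt n\,U\approx\sqrt n\,U_0$. By (\ref{eq:res}), $\max_i|u_i|=O_P(\log n/\sqrt n)$.

Rescaling $\epsilon$ does not change $\hat p_j$. By Lemma \ref{lem:radii} we may take $\epsilon=(I+A)\Xi\mathbf n_j$, where $A$ is diagonal and $\|A\|=O_P(a_n)$. The vector $\Xi\mathbf n_j\sim N(0,I_n)$ is independent of $(A,M,U,U_0)$. Hence $U^T\epsilon=U_0^T\Xi\mathbf n_j+o_P(1)$ and $\Gamma\to I$ in probability.

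\emph{Step 4: the corrections vanish.} By Lemma \ref{lem:radii}, $\|M-M^\circ\|=O_P(a_n)$ for a uniformly random projection $M^\circ$ of the same rank. So $\mu_0\to1-\kappa$, $\mu_1=O_P(a_n)$ and $\bar\epsilon=O_P(\log^{3/2}n)$.

For $s,s'\in\{\pm1\}^n$, the quantity $\tr\{\diag(s')M^\circ\diag(s)M^\circ\}$ is a $4\sqrt n$-Lipschitz function of a uniform rotation. Its mean is $k_0^2s^Ts'+k_0(1-k_0)n\bar s\bar s'+O(1)$, where bars denote averages. By concentration on the rotation group \cite[Chapter 5]{meckes}, it deviates from its mean by more than $t$ with probability at most $2\exp(-ct^2)$. Take a union bound over the $4^n$ pairs, use convexity, and replace $M^\circ$ by $M$. This gives
\[
\sup_{s\in[-1,1]^n}\sum_l\Big|\sum_iM_{li}^2s_i-k_0^2s_l-k_0(1-k_0)\bar s\Big|=O_P(na_n).
\]
Apply this to each entry of the $K_i$. These entries are uniformly $O_P(\log^2n/n)$, and $k_0^2K_l+k_0(1-k_0)\bar K=u_lu_l^T$. It follows that $\Delta$ and $\bar\epsilon^{\,3}\sum_i|u_i|^3$ are $O_P(n^{-1/2}\log^Cn)$. As $\|\hat\Gamma-\Gamma\|\le\Delta$ with probability tending to one, $s_\pm\to1$, and
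\[
\hat p_j=\bar\chi_d(|U_0^T\Xi\mathbf n_j|^2)+o_P(1).
\]

\emph{Step 5: alternatives.} The matrix $\Xi$ is independent of $(U_0,\mathbf S)$. By Lemma \ref{lem:lan} and (\ref{eq:drift}), the vectors $U_0^T\Xi\mathbf n_j$ and the log likelihood ratio are jointly asymptotically normal. The vectors have covariances $\rho_{jk}I_d$ with each other, and $e_L^{1/2}h_j$ with the log likelihood ratio. Le Cam's third lemma completes the proof. \qed

\section{Proof of Theorem \ref{thm:fdrpower}}

All limits are in probability, as $n\to\infty$ and then $L\to\infty$. The eigenvalue bounds give $\sum_j|h_j|^2\le Cp$ and $\sum_k\rho_{jk}^2\le C$. For fixed $L$, the fraction of blocks that contain some $|h_j|>K$ is at most $CL/K^2$. Theorem \ref{thm:power} holds along every convergent sequence, so it applies uniformly to the other blocks.

The maximal correlation of $T_j$ and $T_k$ is $|\rho_{jk}|$. The average of $1(\hat p_j\le t)$ over a block therefore has limiting variance at most $CL^{-1/2}$. Average over the blocks, let $K\to\infty$, and then let $L\to\infty$. This gives
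\begin{equation}\label{eq:lln}
\frac1p\#\{j:\hat p_j\le t\}\to G(t),\qquad\frac1p\#\{j:\cH_j\text{ true},\ \hat p_j\le t\}\to\pi_0t ,
\end{equation}
and by monotonicity the convergence is uniform in $t$. The noncentral chi-square laws have an increasing and unbounded likelihood ratio, so $G(t)/t$ decreases strictly from $\infty$ to $1$. The fraction of BH rejections thus tends to $G(t_q)$.

Next consider $R_j$, where $|h_j|\le K$. Use the submodel of Appendix \ref{app:local} with $\cB=\{j\}$. Under $\Prob_0$, the data $(\vy,X_{-j})$ follow (\ref{eq:model}) with the same $f$ and $\nu$. The coefficient matrix is $(B_{-j}+\gamma_jB_{j\cdot})(I-\Theta^T\Theta)^{-1/2}$, where $|\gamma_j|\le C$, and the diagonal of the inverse scatter matrix has entries $\Omega_{kk}(1-\rho_{jk}^2)$. The empirical law of the signals therefore still tends to $\mathsf H$, and $R_j/p\to G(t_q)$ under $\Prob_0$. By Lemma \ref{lem:lan}, the likelihood ratio of the true law is asymptotically uniformly integrable, with bounds that depend on $K$ but not on $L$. So the same limit holds under the true law, uniformly over such $j$.

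Consequently $qR_j/p$ is close to $t_q$ for all but a vanishing fraction of the indices. By (\ref{eq:lln}), $\mathcal C$ and $\{j:\hat p_j\le t_q\}$ differ by $o_P(p)$ elements. On the event $\zeta\le1-2\epsilon$, the integer $k=\lceil(1-\epsilon)G(t_q)p\rceil$ satisfies $\zeta R_j\le k$ for all but $o_P(p)$ members of $\mathcal C$. Hence $k^*\ge k$ with probability tending to one, and Step 5 of Algorithm \ref{alg} removes $o_P(p)$ candidates. Since $\epsilon$ is arbitrary, the theorem follows from (\ref{eq:lln}). \qed

\end{document}
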